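# The worst-case iteration exponent of fuzzy subspace clustering (FSC) with two clusters on low-dimensional binary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan and Wu proved that the fuzzy subspace clustering (FSC) algorithm converges, and left open how its rate of convergence depends on its parameters. We answer this question in the worst case for two clusters and low-dimensional binary data. Fix the fuzzifier $\alpha>1$ and the regularizer $0<\varepsilon\le1$, and run FSC in exact arithmetic with its original stopping rule. For every $\gamma>0$ and all large even $n$, we construct $n$ distinct binary points in dimension $O(\log n)$ on which FSC, from its usual random start, performs at least $n^{2+1/(\alpha-1)-\gamma}$ iterations with probability at least $1/9$. Conversely, with two clusters it performs at most $n^{2+1/(\alpha-1)+o(1)}$ iterations on any $n$ binary points in dimension $n^{o(1)}$. For every fixed number of clusters, the corresponding exponent lies between $2+1/(\alpha-1)$ and $10+1/(\alpha-1)$.

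*Keywords:* Clustering; Subspace clustering; Analysis of algorithms; Rate of convergence; Lower bound

## 1. Introduction

Clusters in data with many attributes are often visible in only some of those attributes. Soft subspace clustering algorithms therefore learn a separate vector of attribute weights for each cluster [1]. The FSC algorithm of Gan, Wu and Yang [2] is one such method. Its fuzzifier $\alpha>1$ controls how strongly the weights favor attributes of small dispersion.

Gan and Wu [3] used Zangwill's theorem to show that an FSC sequence either terminates in a solution set $S$ or has a subsequence converging to a point of $S$. They measured iteration counts for several values of $\alpha$, and noted that they had no formula relating the rate of convergence to the parameters. The running times tabulated in the survey [1] also leave the number of iterations unspecified. We know of no earlier lower bound for FSC.

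More is known about the $k$-means algorithm. Har-Peled and Sadri [4] gave an $\Omega(n)$ lower bound for two centers on a line. Arthur and Vassilvitskii [5] and Vattani [6] obtained the lower bounds $2^{\Omega(\sqrt n)}$ and $2^{\Omega(n)}$, with a number of clusters that grows with $n$. Pokojovy et al. [7] recently gave an $O(1/t)$ bound for the smallest Frank–Wolfe gap in the first $t$ iterations. On the grid $\{1,\dots,M\}^d$, $k$-means stops after $O(dn^5M^2)$ iterations [4], so its superpolynomial examples have no binary counterparts.

In this paper we show that on binary data the weights of FSC are a separate source of slow convergence, and we measure their effect. For fixed $\alpha$ and $\varepsilon$, two clusters, and dimension between $\omega(\log n)$ and $n^{o(1)}$, the worst-case number of iterations on $n$ binary points is

$$n^{\,2+\frac1{\alpha-1}+o(1)}.$$

The exponent is $3$ for the value $\alpha=2$ suggested in Ref. [3], and $12$ for $\alpha=1.1$. For $\alpha<4/3$ it exceeds the $k$-means upper bound just quoted. No polynomial bound of degree independent of $\alpha$ can be added to the convergence theorem, even for two clusters of binary points.

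The lower bound makes FSC simulate a symmetric threshold network. Long transients of such networks are classical [8], and the idea of gadgets that repeatedly restart one another is taken from Refs. [5,6]. What we need in addition is a counter whose running time is nearly as large as the ratio of its largest to its smallest interaction. The upper bound refines the argument of Ref. [4], which combines the decrease of the objective with integrality.

## 2. The FSC algorithm

Let $D=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\{0,1\}^d$, with repetitions allowed. Let $2\le k<n$, $\alpha>1$ and $0<\varepsilon\le1$, and put

$$p=\frac1{\alpha-1}.$$

For a hard partition $U=(u_{ji})$, centers $Z=(z_{jh})$, and weights $W=(w_{jh})$ whose rows are probability vectors, the objective of FSC is

$$E(W,Z,U)=\sum_{j=1}^k\sum_{h=1}^d w_{jh}^\alpha\Big(\varepsilon+\sum_{i=1}^n u_{ji}(x_{ih}-z_{jh})^2\Big).$$

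Write $\operatorname{dist}_j(\mathbf x)=\sum_h w_{jh}^\alpha(x_h-z_{jh})^2$ and $\nu(z)=z(1-z)$. Consider a cluster of $N\ge1$ points, $a_h$ of which have a one in coordinate $h$. Its center, dispersions, cost and weights are

$$z_h=\frac{a_h}N,\qquad c_h=N\nu(z_h)+\varepsilon,\qquad F=F(\mathbf c)=\Big(\sum_h c_h^{-p}\Big)^{-1/p},\qquad w_h=\Big(\frac F{c_h}\Big)^p. \tag{1}$$

This center and these weights minimize the cluster's contribution to $E$, and $F(\mathbf c)=\min_{\mathbf w}\sum_h w_h^\alpha c_h$ [3, Propositions 9 and 10]. Since $\varepsilon\le c_h\le n$, we have

$$w_h^\alpha=\frac{Fw_h}{c_h}=\Big(\frac F{c_h}\Big)^{p+1},\qquad w_h\ge\Big(\frac Fn\Big)^p,\qquad \varepsilon d^{-1/p}\le F\le nd^{-1/p}. \tag{2}$$

**Algorithm 1.** FSC [3].

1. Choose $k$ data points at random as the centers $Z^{(0)}$, and set all weights in $W^{(0)}$ to $1/d$.
2. Form $U^{(0)}$ by assigning each point to a cluster that minimizes $\operatorname{dist}_j$.
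3. In iteration $t=1,2,\dots$, compute $Z^{(t)}$ and $W^{(t)}$ from $U^{(t-1)}$ by Eq. (1). Then form $U^{(t)}$ as in line 2.
4. Stop as soon as $E_t=E_{t-1}$, where $E_t=E(W^{(t)},Z^{(t)},U^{(t)})$.

Arithmetic is exact, and $T$ denotes the number of iterations performed. If a cluster becomes empty, the next iteration is undefined and we stop counting. Our upper bounds hold for every initialization and every way of breaking ties. The runs in our lower bounds have no ties and no empty clusters.

If an iterate lies in the solution set $S$ of Ref. [3], the next iteration leaves the objective unchanged. Hence our lower bounds also bound the time needed to reach $S$.

## 3. A threshold counter

The lower bound rests on a network that does not involve clustering. We define it first.

**Definition 1.** A *channel network* consists of units $u$ with masses $\omega_u$ and states $s_u\in\{-1,1\}$, channels $h$ with strengths $\lambda_h>0$, and coefficients $v_{uh}\in\{-1,0,1\}$. Put

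$$M_h=\sum_u\omega_uv_{uh}s_u,\qquad H_u=\sum_hv_{uh}\lambda_hM_h.$$

One unit, the *source*, always has state $1$. An *update* replaces $s_u$ by the sign of $H_u$ for all other units simultaneously.

**Definition 2.** Let $m\ge3$ be odd, let $L\ge1$, and put $R=20m$. The *counter* has a source of mass $4^{L+1}$ and units $(l,i)$ of mass $4^l$, for $1\le l\le L$ and $1\le i\le2m$. We call $l$ the *level*. A unit is a *driver* if $i$ is odd and a *waiter* if $i$ is even. Put $\zeta_L=1$ and $\rho_L=-1$, and for $l<L$ put

$$\zeta_l=\sum_{j=1}^m(-1)^{j-1}s_{l+1,2j-1},\qquad \rho_l=\sum_{j=1}^m(-1)^{j-1}s_{l+1,2j}.$$

The channels of level $l$ have strengths $\lambda_h=\beta_h(5m)^l$ and are listed in Table 1. For $l=L$, the units of level $l+1$ in the table are replaced by the source, which has coefficient $1$ in each drive channel and $-1$ in the report channel. All other coefficients are zero.

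**Table 1.** The channels of level $l$ (here $1\le j\le m$)

| Channel | Coefficients | $\beta_h$ | $\lambda_hM_h/R^l$ |
|---|---|---|---|
| Drive, for each $i$ | $1$ at $(l,i)$; $(-1)^{j-1}$ at each $(l+1,2j-1)$ | $1$ | $s_{l,i}+4\zeta_l$ |
| Link, for each $i<2m$ | $1$ at $(l,i)$ and $(l,i+1)$ | $1$ | $s_{l,i}+s_{l,i+1}$ |
| Report | $1$ at $(l,2m)$; $(-1)^{j-1}$ at each $(l+1,2j)$ | $\frac25$ | $\frac25(s_{l,2m}+4\rho_l)$ |
| Brake, for each even $i$, if $l\ge2$ | $1$ at $(l,i)$ | $1-\frac8{5R}$ | $(1-\frac8{5R})s_{l,i}$ |

There are at most $5mL$ channels, and $1\le\lambda_h\le(5m)^L$. The units of a level flip one after another. Each driver restarts the level below, and the waiter after it stays still until that level has finished. The following theorem is proved in Appendix A.

**Theorem 3.** *Start the counter with every unit except the source in state $-1$. Then each of the first $m^L$ updates changes exactly one unit. In every state visited, each unit $u$ of level $l$ satisfies*

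$$|H_u|\ge\tfrac25R^{l-1},\qquad \sum_h|v_{uh}\lambda_hM_h|\le11R^l. \tag{3}$$

## 4. Rate of convergence of FSC

We prove the lower bound first and the upper bound second. The proofs of the propositions and of Corollary 6 are in Appendix A.

Suppose that the coordinates come in pairs $(h,h^*)$, and let $\mathbf x^*$ be obtained from $\mathbf x$ by exchanging the two entries of every pair. Let $D=\{\mathbf x_1,\dots,\mathbf x_N,\mathbf x_1^*,\dots,\mathbf x_N^*\}$. For $\mathbf s\in\{-1,1\}^N$, the partition $U(\mathbf s)$ puts $\mathbf x_i$ in cluster 1 and $\mathbf x_i^*$ in cluster 2 if $s_i=1$, and does the reverse if $s_i=-1$. For each pair put

$$v_{ih}=x_{ih}-x_{ih^*},\qquad \mu_h=\frac12\sum_{i=1}^N(x_{ih}+x_{ih^*}),\qquad M_h=\sum_{i=1}^Ns_iv_{ih}.$$

**Proposition 4.** *Let $c(a)=a(1-a/N)+\varepsilon$ and $\psi(a)=(1-2a/N)\,c(a)^{-p-1}$, and put*

$$\varphi_h=\psi(\mu_h-M_h/2)-\psi(\mu_h+M_h/2).$$

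*The two clusters of $U(\mathbf s)$ have the same cost $F$. With their centers and weights,*

$$\operatorname{dist}_2(\mathbf x_i)-\operatorname{dist}_1(\mathbf x_i)=\operatorname{dist}_1(\mathbf x_i^*)-\operatorname{dist}_2(\mathbf x_i^*)=F^{p+1}\sum_hv_{ih}\varphi_h,$$

*where the sum runs over the pairs.*

The source of the exponent $p+2$ is the derivative

$$-\psi'(a)=\frac2N\,c(a)^{-p-1}+(p+1)\Big(1-\frac{2a}N\Big)^2c(a)^{-p-2}. \tag{4}$$

By varying the number of ones in a column, we can vary the strength of that column by a factor of nearly $N^{p+2}$.

**Theorem 5** (*Lower bound*). *Fix $\alpha>1$, $0<\varepsilon\le1$ and $\gamma>0$. For all sufficiently large even $n$, there are $n$ distinct points in $\{0,1\}^d$, with $d=O(\log n)$, on which Algorithm 1 with $k=2$ performs at least $n^{p+2-\gamma}$ iterations with probability at least $1/9$.*

**Proof.** Fix an odd $m\ge3$, to be chosen at the end, and let $N=n/2$. Asymptotic notation refers to $N\to\infty$ and is uniform over all channels and all states visited. Let $L$ be the largest integer with

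$$(5m)^{L/(p+2)}\,25^L\le N, \tag{5}$$

so that $L=\Theta(\log N)$. Put $B=5^L$ and $J=\lceil\log_2N\rceil+1$. The total mass $A$ of the counter satisfies $A=O(4^L)=o(B)$. For each channel put

$$\mu_h^\circ=\frac NB\,\lambda_h^{-1/(p+2)}.$$

By Eq. (5), $B\le\mu_h^\circ\le N/B$.

*The data.* We use one pair of coordinates for each channel, together with $2J$ *anchor* pairs, $J$ *label* pairs and $J-1$ *tag* pairs. Thus $d=O(\log n)$. The points $\mathbf x_1,\dots,\mathbf x_N$ are given in Table 2, where the coefficients $1,-1,0$ are encoded as $(1,0),(0,1),(0,0)$.

**Table 2.** The points $\mathbf x_1,\dots,\mathbf x_N$

| Class | Number | Anchor pairs | Label pairs | Channel pairs |
|---|---|---|---|---|
| Counter | $4^l$ per unit of level $l$ | $(0,0)$ | $(0,1)$ | Coefficients of the unit |
| Source | $4^{L+1}$ | $(1,0)$ | $(0,0)$ | Coefficients of the source |
| Padding | $\lfloor N/B\rfloor$ | $(1,0)$ | $(0,0)$ | $(1,1)$ or $(0,0)$ |
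| $P$ | Half of the rest, rounded up | $(1,0)$ | $(1,0)$ | $(0,0)$ |
| $Q$ | All remaining points | $(1,0)$ | $(0,1)$ | $(0,0)$ |

On channel $h$, exactly $\lfloor\mu_h^\circ\rfloor$ padding points have the entry $(1,1)$. The tag pairs of $\mathbf x_i$ are $(0,0)$ or $(1,1)$ according to the binary digits of $i-1$. The $2N$ points $\mathbf x_i,\mathbf x_i^*$ are therefore distinct. On every tag pair, $v_{ih}=0$ for all $i$.

*The initial partition.* Since $|P|=(\frac12-o(1))N$, with probability $\frac18-o(1)$ one initial center lies in $P$ and the other in $P^*$. Assume this, and number the centers so that $\mathbf z_1=\mathbf x_{i_0}\in P$.

Consider $\|\mathbf x_i-\mathbf z_2\|^2-\|\mathbf x_i-\mathbf z_1\|^2$. The tag pairs contribute at most $2(J-1)$ in absolute value. The other pairs contribute $2\sum_hv_{ih}v_{i_0h}$, which is $-2J$ for a counter point and at least $2J$ for every other point. For $\mathbf x_i^*$ this last contribution changes sign. Hence $U^{(0)}=U(\mathbf s)$, with $s_i=-1$ on the counter points and $s_i=1$ elsewhere.

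*The iterations.* Suppose that the current partition is $U(\mathbf s)$, where the counter points carry a state visited by the counter and all other $s_i$ equal $1$. Put $\Lambda=(p+1)(B/N)^{p+2}$. We estimate $\varphi_h$ on each kind of pair.

On a channel pair, $M_h$ is the quantity of Definition 1. We have $|M_h|\le A$ and $\mu_h=\mu_h^\circ+O(A)$. So every $a$ between $\mu_h-M_h/2$ and $\mu_h+M_h/2$ equals $(1+o(1))\mu_h^\circ$, tends to infinity, and is $o(N)$. By Eq. (4) and the mean value theorem,

$$\varphi_h=(1+o(1))(p+1)(\mu_h^\circ)^{-p-2}M_h=(1+o(1))\Lambda\lambda_hM_h. \tag{6}$$

In particular, $|\varphi_h|=O(AB^{-p-2})=o(1)$.

On a label pair, $\mu_h=(\frac12-o(1))N$ and $|M_h|\le A+1$. Eq. (4) gives $|\varphi_h|=O(AN^{-p-2})$. All label pairs together therefore contribute $O(JAN^{-p-2})=o(\Lambda)$.

On an anchor pair, $\mu_h-M_h/2=0$ and $\mu_h+M_h/2\ge N/2$. Hence $\varphi_h\ge\psi(0)=\varepsilon^{-p-1}\ge1$.

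We now apply Proposition 4. A point outside the counter has $v_{ih}=1$ on the anchor pairs, and has $v_{ih}\ne0$ on at most $2m+1$ channel pairs. It therefore keeps the sign $1$. For a point of a unit $u$ of level $l$, Eqs. (3) and (6) give

$$\sum_hv_{ih}\varphi_h=\Lambda\big(H_u+o(R^l)\big).$$

Since $R$ is fixed, this has the sign of $H_u$ for large $N$. So one iteration of FSC carries out one update of the counter.

By Theorem 3, each of the first $m^L$ iterations moves some point to a strictly nearer cluster, and so strictly decreases $E_t$. Thus $T\ge m^L$. By the choice of $L$,

$$m^L\ge\frac1m\,N^{(p+2)\log m/\log(5\cdot25^{p+2}m)}.$$

If $m$ is large enough in terms of $p$ and $\gamma$, this exceeds $n^{p+2-\gamma}$ for all large $n$. $\square$

**Corollary 6.** *Fix $k\ge3$ and $\alpha,\varepsilon,\gamma$ as in Theorem 5. For all sufficiently large multiples $n$ of $k$, there are $n$ binary points, with repetitions, in dimension $O(\log n)$ on which $T\ge n^{p+2-\gamma}$ with probability at least $(3k)^{-k}$.*

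We turn to the upper bound, for arbitrary binary data. Let $\Phi_t$ be the sum of the costs $F$ of the clusters of $U^{(t)}$. For $0\le t\le T-3$, *step $t$* is the passage from $U^{(t)}$ to $U^{(t+1)}$. Primes denote values after the step. For cluster $j$, omitting the index $j$ where possible, put

$$q=N'-N,\qquad \eta_h=N'(z_h'-z_h)=a_h'-a_h-qz_h,\qquad r_h=\frac{c_h'}{c_h},$$

$$\delta_j=\sum_h\frac{w_h^\alpha\eta_h^2}{N'}+\Big(\sum_hw_h^\alpha c_h'-F'\Big). \tag{7}$$

Both terms in Eq. (7) are nonnegative. Let $\delta=\sum_j\delta_j$.

**Proposition 7.** *For every $k$, every step satisfies the following.*

(a) *$\Phi_t-\Phi_{t+1}\ge\delta$.*

(b) *For all coordinates $h,g$, the second term in Eq. (7) is at least $F\min(w_h,w_g)(\sqrt{r_h}-\sqrt{r_g})^2$.*

(c) *$\delta\ge\delta_0:=\frac14\varepsilon^{p+3}d^{-\alpha}n^{-p-9}$.*

Part (c) already gives a polynomial bound. To obtain the right exponent for $k=2$, we must count the unusually small steps separately.

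**Definition 8.** Let $k=2$. In a given step, coordinate $h$ is *calm* for a cluster if $|\eta_h|\le\frac14$. A cluster is *calm* if all its coordinates are calm, and *heavy* if $F\ge\Phi_t/4$. If $q\ne0$, put $y_h=(a_h'-a_h)/q$. The vector $\mathbf y$ is the same for both clusters, and $\eta_h=q(y_h-z_h)$.

**Proposition 9.** *Let $k=2$. There is a constant $K=K(\alpha)$ such that every step is of at least one of the following types.*

- *Long: $\delta\ge\Phi_t^{p+1}/(Kn^{p+2})$.*
- *Interior: $q\ne0$, $\mathbf y\in(0,1)^d$, and both clusters are calm.*
- *Corner: $q\ne0$, $\mathbf y\in\{0,1\}^d$, and every heavy cluster is calm.*

Let $\bar{\mathbf z}$ be the mean of $D$. Put $\bar c_h=n\nu(\bar z_h)+2\varepsilon$ and $G_t=F(\bar{\mathbf c})-\Phi_t$. Up to the regularizer, $G_t$ measures how much the current partition improves on a single cluster.

**Proposition 10.** *Let $k=2$. Then $0\le G_t\le2nd^{-1/p}$. There is a constant $K'=K'(\alpha)\ge1$ such that $G_t\le K'dn^2\delta$ whenever step $t$ is interior.*

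**Proposition 11.** *Let $k=2$. No three consecutive steps are all corner steps.*

**Theorem 12** (*Upper bound*). *On any $n$ points of $\{0,1\}^d$ and for any $k$, we have $T\le2+8\varepsilon^{-p-3}dn^{p+10}$. If $k=2$, then*

$$T\le C\Big(\varepsilon^{-p}dn^{p+2}+dn^2\log\frac{dn}\varepsilon\Big),$$

*where $C$ depends only on $\alpha$.*

**Proof.** A cluster of size $N$ has $c_h\le2N$ for all $h$, so $\Phi_0\le2nd^{-1/p}$. The first claim follows from Proposition 7, because $\alpha-1/p=1$.

Now let $k=2$. In a long step, convexity of $x\mapsto x^{-p}$ gives

$$\Phi_{t+1}^{-p}\ge\Phi_t^{-p}+p\,\Phi_t^{-p-1}\delta\ge\Phi_t^{-p}+\frac p{Kn^{p+2}}.$$

The quantity $\Phi_t^{-p}$ never decreases, and it is at most $d\varepsilon^{-p}$ by Eq. (2). So there are at most $(K/p)\varepsilon^{-p}dn^{p+2}$ long steps.

The quantity $G_t$ never decreases either, and it lies in $[\delta_0,2nd^{-1/p}]$ for $t\ge1$. By Proposition 10, an interior step multiplies it by at least $1+1/(K'dn^2)$. So there are $O(dn^2\log(dn/\varepsilon))$ interior steps.

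By Propositions 9 and 11, any three consecutive steps include a long or an interior step. The bound follows. $\square$

Let $T_k(n,d)$ be the largest number of iterations of any run of Algorithm 1 on at most $n$ binary points of dimension at most $d$. Theorems 5 and 12 and Corollary 6 together give the main result.

**Theorem 13** (*Rate of convergence of FSC*). *Fix $\alpha>1$ and $0<\varepsilon\le1$. Let $d=d(n)$ satisfy $d/\log n\to\infty$ and $d=n^{o(1)}$. Then*

$$\lim_{n\to\infty}\frac{\log T_2(n,d)}{\log n}=2+\frac1{\alpha-1}.$$

*For every fixed $k\ge3$,*

$$n^{2+\frac1{\alpha-1}-o(1)}\le T_k(n,d)\le n^{10+\frac1{\alpha-1}+o(1)}.$$

## 5. Comparison with numerical results

We ran no new experiments. Table 3 places the exponent of Theorem 13 beside the averages reported in Ref. [3] for two synthetic real-valued data sets with $k=5$ and $\varepsilon=0$.

**Table 3.** Worst-case exponent and reported average numbers of iterations

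| $\alpha$ | 1.1 | 1.6 | 2.1 | 2.6 | 3.1 | 3.6 |
|---|---|---|---|---|---|---|
| $2+1/(\alpha-1)$ | 12 | 3.67 | 2.91 | 2.63 | 2.48 | 2.38 |
| Data set A | 42.0 | 32.8 | 19.8 | 20.4 | 28.0 | 28.2 |
| Data set B | 32.0 | 22.9 | 13.9 | 9.3 | 9.1 | 15.4 |

In every row the largest entry occurs at the smallest fuzzifier. However, those experiments lie outside our hypotheses, and our theorem does not predict their values or their rise at larger $\alpha$.

The lower bound concerns the exact stopping rule of Algorithm 1. With a tolerance $\theta>0$, the algorithm stops within $1+E_0/\theta$ iterations, but it may then stop outside $S$.

## 6. Conclusions

For two clusters of low-dimensional binary data, the fuzzifier determines the worst-case iteration exponent of FSC, which equals $2+1/(\alpha-1)$. The lower bound holds for distinct points in logarithmic dimension and, with constant probability, under the algorithm's own initialization. The exponent is the same for every fixed $\varepsilon\in(0,1]$.

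For fixed $k\ge3$ we have determined the exponent only up to an additive constant. Its exact value remains open, as does the right dependence on $d$ when $d$ is a power of $n$.

## Appendix A. Proofs

### A.1. Proof of Theorem 3

Call $(\kappa_L,\dots,\kappa_1)\in\{0,\dots,2m\}^L$ *legal* if, for every $l\ge2$, either $\kappa_l$ is odd or $\kappa_{l-1}=2m$. A legal sequence describes a state, level by level from the top: set $s_{l,i}=\zeta_l$ for $i\le\kappa_l$ and $s_{l,i}=-\zeta_l$ for $i>\kappa_l$. Since $m$ is odd,

$$\zeta_{l-1}=(-1)^{\lceil\kappa_l/2\rceil-1}\zeta_l,\qquad \rho_{l-1}=(-1)^{\lfloor\kappa_l/2\rfloor-1}\zeta_l. \tag{A.1}$$

So all $\zeta_l$ and $\rho_l$ are $\pm1$, and legality gives $\rho_l=-\zeta_l$ whenever $\kappa_l<2m$. The initial state is described by $(0,2m,\dots,2m)$.

Fix a legal state and a unit $u=(l,i)$. Put $f=\zeta_lH_u/R^l$. Let $f_0$ be the part of $f$ that comes from the drive, link and report channels of level $l$.

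- If $i\le\kappa_l$, the drive gives $5$, each link gives at least $0$, and the report, if present, gives at least $-6/5$. Thus $f_0\ge19/5$.
- If $i=\kappa_l+1$, the drive gives $3$ and the left link, if present, gives $0$. The right link, or the report when $i=2m$, gives $-2$. Thus $f_0=1$.
- If $i>\kappa_l+1$, the same terms are $3$, $-2$ and $-2$. Thus $f_0=-1$.

For $l=1$ we have $f=f_0$. A driver with $l\ge2$ also meets the $2m$ drive channels of level $l-1$. These change $f$ by at most $10m/R=1/2$.

A waiter with $l\ge2$ also meets its brake and the report channel of level $l-1$. The latter changes $f$ by at most $2/R$. Hence $f\ge3$ if $i\le\kappa_l$, and $f\le-1$ if $i>\kappa_l+1$. If $i=\kappa_l+1=2j$, then Eq. (A.1) gives $\zeta_{l-1}=(-1)^{j-1}\zeta_l=-\rho_{l-1}$. Therefore

$$f=1-\Big(1-\frac8{5R}\Big)+\frac2{5R}\big(\zeta_{l-1}s_{l-1,2m}-4\big)=\frac2{5R}\,\zeta_{l-1}s_{l-1,2m},$$

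which is positive exactly when $\kappa_{l-1}=2m$.

In all cases $|f|\ge2/(5R)$. The absolute values of the terms of $f$ sum to at most $5+4+1+2/R\le11$. This proves Eq. (3) in every legal state. It also shows that on level $l$ only the unit $(l,\kappa_l+1)$ can flip, and that it does so exactly when it is a driver, or $l=1$, or $\kappa_{l-1}=2m$.

Let $l$ be the lowest level with $\kappa_l<2m$. By legality, $\kappa_{l'}$ is odd for every $l'>l$. On each such level the next unit is a waiter above an unfinished level, so it does not flip. Thus exactly the unit $(l,\kappa_l+1)$ flips, and $\kappa_l$ increases by one.

If this unit is a driver and $l\ge2$, then $\zeta_{l-1}$ changes sign, so $\kappa_{l-1}$ becomes $0$. No other entry of the sequence changes. In every case the new sequence is legal.

Let $t_l$ be the number of updates in which $\kappa_l$ passes from $0$ to $2m$. Then $t_1=2m$ and $t_l=m(t_{l-1}+2)$. Hence $t_L\ge m^L$. $\square$

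### A.2. Proof of Proposition 4

Cluster 2 is the mirror image of cluster 1. So the two costs agree, and $\operatorname{dist}_2(\mathbf x)=\operatorname{dist}_1(\mathbf x^*)$. In cluster 1 we have $a_h=\mu_h+M_h/2$ and $a_{h^*}=\mu_h-M_h/2$.

For binary $x$ we have $(x-z)^2=z^2+x(1-2z)$. By Eq. (2), it follows that

$$\operatorname{dist}_1(\mathbf x)=\text{const}+F^{p+1}\sum_h\big(x_h\psi(a_h)+x_{h^*}\psi(a_{h^*})\big),$$

where the sum runs over the pairs. Subtracting this from the same expression for $\mathbf x^*$ proves the claim. $\square$

### A.3. Proof of Corollary 6

Take the data set $D$ of Theorem 5, with $2N$ points in dimension $d$, where $N=n/k$. Fix $b=\lfloor2^\alpha d\rfloor+1$. Append $k-2$ blocks of $b$ coordinates, all zero on $D$. For each block, add $N$ copies of the point that is one on that block and zero elsewhere. The new dimension $\tilde d$ is at most $2(k-2)b$.

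For large $n$, with probability at least $(3k)^{-k}$, the initial centers are a point of $P$, a point of $P^*$, and one copy of each new point. Since $b>d$, each new point then forms a cluster with its copies, and $D$ is split as before.

Consider a later iteration that starts from a partition of this form. A new cluster has uniform weights. Its distance is $0$ from its own points, and at least $b\tilde d^{-\alpha}$ from every point of $D$. Its points have positive distance from all other clusters.

In each of the two old clusters, the $(k-2)b$ new coordinates have the least possible dispersion. So every weight is at most $1/((k-2)b)$. The distance of a point of $D$ from either old cluster is therefore at most $d\,2^\alpha\tilde d^{-\alpha}<b\tilde d^{-\alpha}$.

Thus no point enters or leaves a new cluster. In Proposition 4 the new coordinates alter only the common factor $F^{p+1}$, so the run on $D$ is unchanged. Applying Theorem 5 with $\gamma/2$ in place of $\gamma$ completes the proof. $\square$

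### A.4. Proof of Proposition 7

(a) With its old center and weights, the new cluster $j$ contributes $\sum_hw_h^\alpha\big(c_h'+N'(z_h'-z_h)^2\big)=F'+\delta_j$ to the objective. Hence $\Phi_{t+1}+\delta=E_{t+1}\le\Phi_t$.

(b) By Eqs. (1) and (2) and the power mean inequality,

$$\sum_hw_h^\alpha c_h'-F'=F\Big[\sum_hw_hr_h-\Big(\sum_hw_hr_h^{-p}\Big)^{-1/p}\Big]\ge F\Big[\sum_hw_hr_h-\prod_hr_h^{w_h}\Big].$$

Let $h\ne g$ and $w=\min(w_h,w_g)$. In the arithmetic mean, replace $wr_h+wr_g$ by $2w\sqrt{r_hr_g}$. This lowers it by $w(\sqrt{r_h}-\sqrt{r_g})^2$, and the result is still at least the geometric mean. This is a two-point form of a known refinement of the arithmetic–geometric mean inequality [9].

(c) If no center and no weight changes in step $t$, then $E_{t+2}=E_{t+1}$. This contradicts $t\le T-3$.

If some center changes, then some $\eta_h$ is a nonzero multiple of $1/N$. By Eq. (2), $\delta\ge F^{p+1}n^{-p-4}$.

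Otherwise, some cluster has $\mathbf z'=\mathbf z$ and $r_h\ne r_g$ for some $h,g$. Then

$$r_h-r_g=\frac{q\varepsilon\,(\nu(z_h)-\nu(z_g))}{c_hc_g}.$$

The values of $\nu$ here are multiples of $N^{-2}$, so $|r_h-r_g|\ge\varepsilon n^{-4}$. Also $r_h,r_g\le n$. Part (b) gives $\delta\ge\frac14\varepsilon^2F^{p+1}n^{-p-9}$.

In both cases the claim follows from $F^{p+1}\ge\varepsilon^{p+1}d^{-\alpha}$. $\square$

### A.5. Proof of Proposition 9

If a cluster is calm and $q=0$, then $\mathbf a'=\mathbf a$ by integrality. This forces $\delta=0$, contrary to Proposition 7. So a calm cluster has $q\ne0$.

Suppose that $q\ne0$, and put $e_h=a_h-Ny_h=a_h'-N'y_h=-N\eta_h/q$. Expanding $\nu$ about $y_h$ gives

$$N\nu(z_h)=N\nu(y_h)+(1-2y_h)e_h-e_h^2/N,$$

and likewise after the step. Hence

$$c_h'-c_h=q\,\nu(y_h)+\frac{N\eta_h^2}{qN'}. \tag{A.2}$$

Put $\sigma_h=N\nu(y_h)/c_h$.

**Lemma 14.** *If $q\ne0$ and coordinate $h$ is calm, then $y_h\in[0,1]$. If $y_h\in\{0,1\}$, then $\sigma_h=0$. Otherwise $\frac15\le\sigma_h\le2$.*

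**Proof.** The integer $|q|y_h$ is within $\frac14$ of $|q|z_h\in[0,|q|]$. This gives $y_h\in[0,1]$.

If $0<y_h<1$, then $y_h$ and $1-y_h$ are at least $1/|q|$, while $|z_h-y_h|\le1/(4|q|)$. Thus $\frac9{16}\le\nu(z_h)/\nu(y_h)\le\frac{25}{16}$. In particular $1\le a_h\le N-1$, so $N\nu(z_h)\ge\frac12$. It follows that $N\nu(z_h)\le c_h\le3N\nu(z_h)$, and the bounds on $\sigma_h$ follow. $\square$

**Lemma 15.** *If cluster $j$ is calm, then for all $h,g$,*

$$\delta_j\ge\frac{F\min(w_h,w_g)(\sigma_h-\sigma_g)^2}{64n^2}.$$

**Proof.** Put $\tau_h=N^2\eta_h^2/(q^2N'c_h)\ge0$. By Eq. (A.2),

$$r_h=1+\frac qN(\sigma_h+\tau_h).$$

Let $\Delta=|\sigma_h-\sigma_g|$, so that $\Delta\le2$. By Eq. (2), the $h$th summand of the first term of Eq. (7) equals $Fw_h(q/N)^2\tau_h$. This is at least $Fw_h\tau_h/n^2$, which proves the lemma if $\max(\tau_h,\tau_g)\ge\Delta/2$.

Otherwise $|r_h-r_g|\ge|q|\Delta/(2N)$ and $r_h,r_g\le1+3|q|/N$. Therefore

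$$(\sqrt{r_h}-\sqrt{r_g})^2\ge\frac{q^2\Delta^2}{16N(N+3|q|)}\ge\frac{\Delta^2}{64n^2},$$

and Proposition 7(b) applies. $\square$

We now prove the proposition. We show that a step which is neither an interior nor a corner step has $\delta\ge F^{p+1}/(K_0n^{p+2})$ for some heavy cluster, where $K_0=K_0(\alpha)$. Then $K=4^{p+1}K_0$ suffices. At least one cluster is heavy, and there are three cases.

*Case 1: some heavy cluster is not calm.* Eqs. (2) and (7) give $\delta\ge(F/n)^{p+1}/(16n)$.

In the other two cases every heavy cluster is calm, so $q\ne0$ and $\mathbf y\in[0,1]^d$. Since the step is not a corner step, some coordinate of $\mathbf y$ lies in $(0,1)$.

*Case 2: another coordinate of $\mathbf y$ lies in $\{0,1\}$.* Apply Lemmas 14 and 15 to a heavy cluster and these two coordinates. This gives $\delta\ge F(F/n)^p/(1600n^2)$.

*Case 3: $\mathbf y\in(0,1)^d$.* Since the step is not interior, we may assume that cluster 1 is heavy and calm and that cluster 2 is not calm. Among the coordinates that are not calm for cluster 2, choose $h$ with the least $c_{2h}$.

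For a coordinate $g$ that is calm for cluster 2, Lemma 14, applied to both clusters, gives

$$c_{2g}\ge\tfrac12N_2\nu(y_g)\ge\frac{N_2c_{1g}}{10n}.$$

Since $c_{2h}\le2N_2$, we get $c_{2h}/c_{2g}\le20n/c_{1g}$. For every other $g$ we have $c_{2h}/c_{2g}\le1$. Eq. (2) gives $d\le(n/F_1)^p$, and therefore

$$\frac1{w_{2h}}=\sum_g\Big(\frac{c_{2h}}{c_{2g}}\Big)^p\le d+\Big(\frac{20n}{F_1}\Big)^p\le(1+20^p)\Big(\frac n{F_1}\Big)^p.$$

Since $p\alpha=p+1$, we conclude that

$$\delta\ge\frac{w_{2h}^\alpha}{16n}\ge\frac{F_1^{p+1}}{16(1+20^p)^\alpha n^{p+2}}.\qquad\square$$

### A.6. Proof of Proposition 10

The function $F$ is a minimum of linear functions with nonnegative coefficients, so it is monotone and superadditive. Since $\bar{\mathbf c}\ge\mathbf c_1+\mathbf c_2$, we get $G_t\ge0$. Since $\bar c_h\le2n$, we get $G_t\le2nd^{-1/p}$.

Let the step be interior. Constants in the rest of the proof depend only on $\alpha$. Put

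$$\hat F=F\big(\nu(y_1),\dots,\nu(y_d)\big),\qquad \hat w_h=\big(\hat F/\nu(y_h)\big)^p.$$

Then $\hat{\mathbf w}$ is a probability vector. The sum of squared deviations of $D$ from its mean is at most that from $\mathbf y$, in each coordinate. Hence

$$G_t\le\sum_{j=1}^2\Big[\sum_h\hat w_h^\alpha N_j(z_{jh}-y_h)^2+\Big(\sum_h\hat w_h^\alpha c_{jh}-F_j\Big)\Big]. \tag{A.3}$$

Fix $j$ and omit it. By Lemma 14, $\frac12\le F/(N\hat F)\le5$ and $10^{-p}\le\hat w_h/w_h\le10^p$. Also $|z_h-y_h|\le|\eta_h|$. By Eq. (7), the first sum inside the square brackets is therefore $O(NN'\delta_j)=O(n^2\delta_j)$.

For the other term, choose $g$ with $w_g$ maximal, and put $\xi_h=\sigma_g/\sigma_h\in[\frac1{10},10]$. Then $c_h=(N/\sigma_g)\nu(y_h)\xi_h$, so

$$\sum_h\hat w_h^\alpha c_h-F=\frac{N\hat F}{\sigma_g}\Big[\sum_h\hat w_h\xi_h-\Big(\sum_h\hat w_h\xi_h^{-p}\Big)^{-1/p}\Big].$$

On $[\frac1{10},10]$ we have $\xi^{-p}\le1-p(\xi-1)+O((\xi-1)^2)$. For all $x>0$ we have $x^{-1/p}\ge1-(x-1)/p$. Together these bound the last square bracket by $O\big(\sum_h\hat w_h(\xi_h-1)^2\big)$.

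Since $|\xi_h-1|\le5|\sigma_h-\sigma_g|$ and $\min(w_h,w_g)=w_h$, Lemma 15 gives

$$\sum_h\hat w_h^\alpha c_h-F=O\Big(F\sum_hw_h(\sigma_h-\sigma_g)^2\Big)=O(dn^2\delta_j).$$

Substituting both estimates into Eq. (A.3) proves the proposition. $\square$

### A.7. Proof of Proposition 11

We first show that two consecutive corner steps have the same $\mathbf y$. In the first step, say step $t$, take a cluster with $F\ge\Phi_t/2$. It is calm, so $|z_h-y_h|\le\frac14$ and $|z_h'-y_h|\le\frac12$ for all $h$.

Since $\nu(y_h)=0$, Eq. (A.2) shows that $c_h$ decreases only if $q<0$ and $\eta_h\ne0$. In that case $0<z_h<1$, so $c_h\ge\frac12$. Also $N=N'+|q|\le2N'|q|$, so the decrease is at most $\frac18$. Hence $F'\ge\frac34F\ge\Phi_{t+1}/4$.

The same cluster is thus heavy, and hence calm, in the second step. The vector $\mathbf y'$ of that step satisfies $|z_h'-y_h'|\le\frac14$. Both $\mathbf y$ and $\mathbf y'$ are binary, so $\mathbf y'=\mathbf y$.

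Now suppose that three consecutive steps are corner steps, and renumber them $0,1,2$. Let $X_t=(N_1,\mathbf a_1)$ be the size and the counts of cluster 1 in $U^{(t)}$. The points $X_0,\dots,X_3$ lie on one line with direction $(1,\mathbf y)$, and consecutive ones are distinct. Orient the line so that $X_0<X_1$.

On binary data, $E(W^{(t+1)},Z^{(t+1)},U)$ is an affine function $\ell_t$ of the pair $(N_1,\mathbf a_1)$ of $U$. For $0\le s\le3$ and $t\in\{1,2\}$ it satisfies

$$\ell_t(X_s)\ge\Phi_s,\qquad \ell_t(X_t)=\Phi_t,\qquad \ell_t(X_{t+1})\le\ell_t(X_s).$$

We have $\ell_1(X_0)\ge\Phi_0>\Phi_1=\ell_1(X_1)$, so $\ell_1$ strictly decreases along the line. Therefore $X_2>X_1$ and $X_2\ge X_3$.

Likewise $\ell_2(X_1)\ge\Phi_1>\Phi_2=\ell_2(X_2)$, so $\ell_2$ strictly decreases along the line, and $X_3\ge X_2$. Thus $X_3=X_2$, a contradiction. $\square$

## References

[1] Z. Deng, K.-S. Choi, Y. Jiang, J. Wang, S. Wang, A survey on soft subspace clustering, Inf. Sci. 348 (2016) 84–106.

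[2] G. Gan, J. Wu, Z. Yang, A fuzzy subspace algorithm for clustering high dimensional data, in: Lecture Notes in Artificial Intelligence, vol. 4093, Springer, Berlin, 2006, pp. 271–278.

[3] G. Gan, J. Wu, A convergence theorem for the fuzzy subspace clustering (FSC) algorithm, Pattern Recognition 41 (2008) 1939–1947.

[4] S. Har-Peled, B. Sadri, How fast is the $k$-means method?, Algorithmica 41 (2005) 185–202.

[5] D. Arthur, S. Vassilvitskii, How slow is the $k$-means method?, in: Proceedings of the 22nd Annual Symposium on Computational Geometry, ACM, 2006, pp. 144–153.

[6] A. Vattani, $k$-means requires exponentially many iterations even in the plane, Discrete Comput. Geom. 45 (2011) 596–616.

[7] M. Pokojovy, J.M. Jobe, S. Lacoste-Julien, Lloyd's $K$-means clustering algorithm is Frank–Wolfe in disguise, arXiv:2607.25190, 2026.

[8] E. Goles, S. Martínez, Exponential transient classes of symmetric neural networks for synchronous and sequential updating, Complex Systems 3 (1989) 589–597.

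[9] J.M. Aldaz, Self-improvement of the inequality between arithmetic and geometric means, J. Math. Inequal. 3 (2009) 213–216.
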